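# Second-Order Error Bounds for Approximate Lifted Model Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-Advanced Colour Passing (ε-ACP) algorithm constructs a lifted model by averaging factors whose potentials agree up to a relative deviation $\varepsilon$. For $m$ factors, its known guarantee allows the log-odds of a query to change by about $2m\varepsilon$, which is uninformative once $m$ is well above $1/\varepsilon$. We prove a stronger theorem for the same algorithm, with the known guarantee as a special case. Suppose that the merged factors are the groundings of parametric factors over interchangeable objects, and that each object occurs in at most $\Delta$ of them. Then the log-odds of a query naming $s$ objects change by at most $4s\Delta\varepsilon+\Delta m\varepsilon^2/4$, and the probability of any event changes by at most $\varepsilon\sqrt{\Delta m/8}$. No assumption is made on the strength of the interactions or on the noise beyond $\varepsilon$-equivalence. For large domains, the constant $1/4$ improves to $1/8+o(1)$, and no choice of lifted potentials achieves a smaller constant. Finally, for arbitrary inputs, a different representative asymptotically halves the known bound, which is again optimal.

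## 1 Introduction

Parametric factor graphs (PFGs) describe a set of indistinguishable objects by a single template, so that lifted inference can treat the whole set at once. Potentials estimated from data rarely coincide, and so a template usually has to be obtained by merging factors that are only similar. The merged model is useful if its answers stay close to the original ones. Lifting pays off for large models, but these are the models for which the available guarantees say the least. For $1000$ factors that agree up to one percent, they allow the odds of a query to change by a factor of about $4\cdot10^8$. In this paper, we show that if the factors belong to $1000$ interchangeable objects, the odds of a query about one object change by less than six percent.

PFGs go back to Poole (2003). They can be built from a propositional model by colour passing (Kersting et al., 2009), and in particular by the Advanced Colour Passing (ACP) algorithm (Luttermann et al., 2024). Sen et al. (2009) bin similar factors, and Van den Broeck and Niepert (2015) use symmetric approximations within a sampler. The work closest to ours is that of Luttermann et al. (2025). They introduce ε-ACP, bound its error in the distance of Chan and Darwiche (2005) by about $2m\varepsilon$, show that this bound is attained, and observe far smaller errors in experiments. Speller et al. (2025a, 2025b) give hierarchical and geometric versions of the approach, and Luttermann et al. (2026) extend it to approximately commutative factors. To our knowledge, all guarantees in this line of work are of first order, growing like $\varepsilon$ times the number of modified factors.

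We contribute a bound in which the first-order errors cancel. The bound holds for every input and every family of interchangeable objects, and the empty family gives back the theorem of Luttermann et al. (2025). If each object occurs in a bounded number of factors, it extends the number of factors that can be merged at a given accuracy from order $1/\varepsilon$ to order $1/\varepsilon^2$. We prove matching lower bounds against every choice of lifted potentials. For inputs without interchangeable objects, we reduce the bound to the optimal value $m\ln(1+\varepsilon)$ by changing the representative.

The proofs build on several known ideas. Describing lifted models by permutations of objects follows Niepert (2012) and Bui et al. (2013). Our main tool is an entropy inequality for permutations due to Bristiel and Caputo (2024), which sharpens work of Carlen et al. (2006). The gain from $m\varepsilon$ to $\varepsilon\sqrt m$ resembles advanced composition in differential privacy (Dwork et al., 2010), and we pass from moments to events as is customary there (Bun and Steinke, 2016). Han and Niles-Weed (2024) compare a symmetrised product distribution with the product of its averaged marginals and obtain dimension-free bounds. Their setting corresponds to normalised unary factors without interactions, whereas with interactions we show that growth in $m$ is unavoidable.

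The paper is organised as follows. Section 2 recalls ε-ACP and its guarantee, and Section 3 formalises interchangeable objects. Section 4 presents the upper and lower bounds, which Section 5 evaluates numerically. Complete proofs are given in Appendix A.

## 2 Background

We first fix notation for propositional models and then recall the guarantee that we improve.

**Definition 1 (Factor Graph).** A *factor graph* (FG) $M$ consists of random variables (randvars) with finite ranges and a set $\boldsymbol F$ of $m$ factors. Each factor $f$ has a list of argument randvars and a table $\phi_f$ of positive potentials. For an assignment $\boldsymbol r$ to all randvars, let $\boldsymbol r_f$ be its projection to the arguments of $f$. Then $M$ encodes the distribution $P_M(\boldsymbol r)=\psi(\boldsymbol r)/Z$, where $\psi(\boldsymbol r)=\prod_f\phi_f(\boldsymbol r_f)$ and $Z$ normalises.

**Definition 2 (ε-Equivalence).** Two tables with the same rows are *$\varepsilon$-equivalent* if, in every row, the quotient of their potentials lies in $[(1+\varepsilon)^{-1},1+\varepsilon]$.

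This is equivalent to the definition of Luttermann et al. (2025), and like them we assume that arguments have been ordered so that tables are compared row by row. Throughout, $\varepsilon>0$ and $\delta=\ln(1+\varepsilon)\le\varepsilon$.

The ε-ACP algorithm partitions the factors into groups of pairwise $\varepsilon$-equivalent tables, refines the partition by colour passing, and replaces each table by the row-wise arithmetic mean of its group. We write $M'$ for the output and $G(f)$ for the final group of $f$. A factor is *exact* if all tables in its group coincide, and *inexact* otherwise. Let $\boldsymbol F^*$ be the set of inexact factors and $m^*=|\boldsymbol F^*|\le m$. We do not consider the optional averaging within a single factor.

**Definition 3 (Query Error).** Let $A$ and $E$ be events, that is, sets of assignments, such that $A\cap E$ and $E\setminus A$ are non-empty. The *error* of the query $P(A\mid E)$ is the change in its log-odds,
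$$\operatorname{err}(A\mid E)=\left|\ln\frac{P_{M'}(A\cap E)}{P_{M'}(E\setminus A)}-\ln\frac{P_{M}(A\cap E)}{P_{M}(E\setminus A)}\right|.$$

Chan and Darwiche (2005) show that the error of every query is at most
$$D(P_M,P_{M'})=\ln\max_{\boldsymbol r}\frac{P_{M'}(\boldsymbol r)}{P_M(\boldsymbol r)}-\ln\min_{\boldsymbol r}\frac{P_{M'}(\boldsymbol r)}{P_M(\boldsymbol r)} .$$
To state the known bound on $D$, define for $\tau\in(0,1]$
$$\beta(\tau)=\ln\frac{(1+(1-\tau)\varepsilon)(1+\varepsilon)}{1+\tau\varepsilon}.$$
The function $\beta$ is decreasing, $\beta(1)=0$, and $\beta(\tau)<2\delta$. Since $(1+\varepsilon)/(1+\tau\varepsilon)\le1+(1-\tau)\varepsilon$, we also have
$$\beta(\tau)\le2(1-\tau)\varepsilon. \tag{1}$$

**Theorem 1 (Luttermann et al., 2025, Theorems 7 and 9).** *It holds that $D(P_M,P_{M'})\le m\,\beta(1/m)$, and equality is attained.*

The next example suggests that queries behave much better than $D$.

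**Example 1.** A company has revenue $Rev$ and an even number $n$ of employees, with one factor $\phi_i(Sal_i,Rev)$ per employee. Let $a_i=\sum_s\phi_i(s,\mathrm{high})$. The total potential of $Rev=\mathrm{high}$ is $\prod_ia_i$ in $M$ and $(\frac1n\sum_ia_i)^n$ in $M'$. If half of the $a_i$ equal $e^{\delta/2}$ and the others equal $e^{-\delta/2}$, these values are $1$ and $\cosh(\delta/2)^n\le e^{n\delta^2/8}$. Each factor changes by order $\varepsilon$, but the logarithm of the product changes only by order $n\varepsilon^2$.

The calculation uses that the employees are independent given $Rev$. We show next that it suffices for them to be interchangeable.

## 3 Interchangeability of Objects

We describe the symmetries of $M'$ and then use them to split the passage from $M$ to $M'$ into two steps.

### 3.1 Describing Interchangeable Objects

**Definition 4 (Object Structure).** An *object structure* for $M$ and its groups consists of the following data.

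- Disjoint finite sets $C_1,\dots,C_k$ of *objects*, called *classes*, with $k\ge0$ and sizes $n_c\ge2$. We put $\Gamma=\prod_c\operatorname{Sym}(C_c)$.
- A range-preserving action of $\Gamma$ on the randvars. It acts on assignments by $(\gamma\boldsymbol r)(\gamma R)=\boldsymbol r(R)$.
- An action of $\Gamma$ on the factors that maps each group onto itself.
- A set $\operatorname{obj}(f)$ of objects for each factor $f$.

For all $\gamma\in\Gamma$ and all factors $f$, we require:

- **(O1)** $\phi((\gamma\boldsymbol r)_{\gamma f})=\phi(\boldsymbol r_f)$ for all $\boldsymbol r$ and every table $\phi$ occurring in $G(f)$.
- **(O2)** $\operatorname{obj}(\gamma f)=\gamma\operatorname{obj}(f)$, and $\gamma f=f$ whenever $\gamma$ fixes $\operatorname{obj}(f)$ pointwise.

The structure is *complete* if every group of inexact factors is a single orbit of $\Gamma$.

Condition (O1) holds whenever the arguments of $\gamma f$ are the images of the arguments of $f$, in the same order or with commutative arguments rearranged. It does not require $\phi_{\gamma f}=\phi_f$, so $M$ itself need not have any symmetry. Every input has the *trivial* structure with $k=0$.

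**Example 2.** Let $M'$ be a PFG whose logical variables have equal or disjoint domains. Suppose that each group consists of the groundings of one parametric factor under all substitutions that give distinct constants to distinct logical variables. Take the domains of size at least two as classes, let $\Gamma$ rename constants, and let $\operatorname{obj}(f)$ be the objects substituted in $f$. This is a complete object structure. Counting randvars are allowed, since their tables are commutative in the counted arguments.

The *degree* of an object $x$ is the number of inexact factors $f$ with $x\in\operatorname{obj}(f)$. It is constant on each class. Let $\Delta_f$ be the largest degree in $\operatorname{obj}(f)$, with $\Delta_f=0$ if that set is empty, and let $\Delta=\max_f\Delta_f$. We further define
$$\tau_f=\frac{|\Gamma f|}{|G(f)|},\qquad \kappa=\max_c\frac{n_c\ln n_c}{\ln n_c!},$$
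with $\kappa=1$ if $k=0$. Since $n^{n/2}\le n!\le n^n$, we have $1\le\kappa\le2$, and $\kappa\to1$ as the smallest class grows. Our bounds consist of the two terms
$$B=\sum_{f\in\boldsymbol F^*}\beta(\tau_f),\qquad V=\frac{\kappa\delta^2}{8}\sum_{f\in\boldsymbol F^*}\Delta_f\ \le\ \frac{\kappa\Delta m\varepsilon^2}{8}. \tag{2}$$

### 3.2 Averaging over Orbits

From now on, $\mathbb E_\gamma$ denotes the average over uniform $\gamma\in\Gamma$. Let $M^\circ$ be the FG with tables $\phi^\circ_f=\mathbb E_\gamma\,\phi_{\gamma f}$ and joint potential $\psi^\circ$. Thus $M^\circ$ averages over orbits, whereas $M'$ averages over groups. For a complete structure, $M^\circ=M'$.

**Lemma 2.** *For all $\gamma$ and $\boldsymbol r$, we have $\psi(\gamma\boldsymbol r)=\prod_f\phi_{\gamma f}(\boldsymbol r_f)$ and $\psi^\circ(\gamma\boldsymbol r)=\psi^\circ(\boldsymbol r)$.*

*Proof.* Reindexing the product gives $\psi(\gamma\boldsymbol r)=\prod_f\phi_{\gamma f}((\gamma\boldsymbol r)_{\gamma f})$, and (O1) yields the first identity. Condition (O1) is preserved by averaging tables, so the same identity holds in $M^\circ$, where $\phi^\circ_{\gamma f}=\phi^\circ_f$. ∎

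**Lemma 3.** *It holds that $D(P_{M^\circ},P_{M'})\le B$.*

*Proof.* Exact factors are the same in both models. For an inexact factor $f$, fix a row, and let $\mu$ be the mean of that row over the orbit $\Gamma f$. Every potential of that row in $G(f)$ lies in $[\mu/(1+\varepsilon),\mu(1+\varepsilon)]$, by pairwise $\varepsilon$-equivalence. The orbit makes up a fraction $\tau_f$ of the group. Hence the group mean divided by $\mu$ lies between
$$\tau_f+\frac{1-\tau_f}{1+\varepsilon}=\frac{1+\tau_f\varepsilon}{1+\varepsilon}\qquad\text{and}\qquad1+(1-\tau_f)\varepsilon .$$
The quotient of these endpoints is $e^{\beta(\tau_f)}$. Multiplying over $f$ proves the claim, since normalisation constants cancel in $D$. ∎

Lemma 3 extends the argument behind Theorem 1 from single factors to orbits. It remains to compare $M$ with $M^\circ$.

## 4 Bounding the Change in Query Results to Second Order

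An event is *invariant* if $\Gamma$ maps it to itself. Letting $\omega$ range over the orbits of $\Gamma$ on assignments, define
$$D_\Gamma(P,P')=\ln\max_\omega\frac{P'(\omega)}{P(\omega)}-\ln\min_\omega\frac{P'(\omega)}{P(\omega)} .$$
Invariant events are unions of orbits, so $\operatorname{err}(A\mid E)\le D_\Gamma(P_M,P_{M'})$ for invariant $A$ and $E$. Moreover, $D_\Gamma$ satisfies the triangle inequality, and $D_\Gamma\le D$, with equality for the trivial structure.

To bound $D_\Gamma$, we fix an assignment and permute its objects at random. The resulting errors of the individual factors are dependent, and the next lemma controls this dependence. Let $\boldsymbol F_1$ be the set of inexact factors with $\operatorname{obj}(f)\ne\emptyset$, and put $p_f=\kappa\Delta_f\ge1$ for $f\in\boldsymbol F_1$.

**Lemma 4.** *For each $f\in\boldsymbol F_1$, let $Y_f\colon\Gamma\to\mathbb R$ depend only on the restriction of $\gamma$ to $\operatorname{obj}(f)$. Then*
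$$\ln\mathbb E_\gamma\exp\sum_{f\in\boldsymbol F_1}Y_f\ \le\ \sum_{f\in\boldsymbol F_1}\frac1{p_f}\ln\mathbb E_\gamma\,e^{p_fY_f}.$$

*Proof Sketch.* The claim is dual to an entropy inequality on $\Gamma$. We obtain that inequality by applying the theorem of Bristiel and Caputo (2024) to one class at a time. ∎

Hölder's inequality would give the same statement with exponents $|\boldsymbol F_1|$. Lemma 4 lowers them to essentially the degree of an object.

**Lemma 5.** *Let $L=\psi/\psi^\circ$ and $V_0=|\boldsymbol F_1|\,\delta^2/8$. For every assignment $\boldsymbol r$ and every real $\alpha\notin(0,1)$,*
$$\ln\mathbb E_\gamma L(\gamma\boldsymbol r)\ge-V_0\qquad\text{and}\qquad\ln\mathbb E_\gamma L(\gamma\boldsymbol r)^\alpha\le\alpha^2V-\alpha V_0 .$$

*Proof Sketch.* By Lemma 2, $L(\gamma\boldsymbol r)$ is a product of random variables of mean one whose logarithms each vary by at most $\delta$. Jensen's inequality and Lemma 4 reduce the two claims to bounds for single factors. ∎

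We can now state the main result.

**Theorem 6.** *Let $M'$ be the output of ε-ACP on an arbitrary FG $M$. For every object structure,*
$$D_\Gamma(P_M,P_{M'})\le B+V,$$
*with $B$ and $V$ as in Eq. (2). In particular, for a complete structure,*
$$D_\Gamma(P_M,P_{M'})\le V\le\frac{\kappa}{8}\,\Delta m\varepsilon^2 .$$

*Proof.* Let $\omega$ be the orbit of an assignment $\boldsymbol r$, and let $Z^\circ$ be the normalisation constant of $M^\circ$. For uniform $\gamma$, the assignment $\gamma\boldsymbol r$ is uniform on $\omega$. By Lemma 2, $\psi^\circ$ is constant on $\omega$. Therefore
$$\frac{P_M(\omega)}{P_{M^\circ}(\omega)}=\frac{Z^\circ}{Z}\,\mathbb E_\gamma L(\gamma\boldsymbol r).$$
By Lemma 5 with $\alpha=1$, the logarithm of the expectation lies in $[-V_0,V-V_0]$. Hence $D_\Gamma(P_M,P_{M^\circ})\le V$. Lemma 3 and the triangle inequality give the first claim. For a complete structure, $\tau_f=1$ for all inexact $f$, so $B=0$. ∎

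For the trivial structure, $V=0$ and $B\le m\beta(1/m)$, so Theorem 6 contains the bound of Theorem 1. A query that names particular objects is not invariant, but it becomes invariant once we remove these objects from their classes.

**Corollary 7.** *Consider a complete structure and a set $S$ of objects. Let $A$ and $E$ be invariant under all $\gamma\in\Gamma$ that fix $S$ pointwise. Then*
$$\operatorname{err}(A\mid E)\le4|S|\Delta\varepsilon+\frac{\kappa_S}{8}\,\Delta m\varepsilon^2,$$
*where $\kappa_S\le2$ is the value of $\kappa$ for those sets $C_c\setminus S$ that have at least two elements.*

*Proof Sketch.* In each group, the factors that avoid $S$ still form a single orbit. At most $|S|\Delta$ inexact factors meet $S$, and Eq. (1) then gives $B\le4|S|\Delta\varepsilon$. ∎

In Example 2, every query of the form $P(Q=q\mid E_1=e_1,\dots,E_j=e_j)$ is covered by taking $S$ to be the objects that it mentions. Invariant evidence, such as the same observation for a whole class, need not be counted in $S$.

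**Example 3.** In Example 1, we have $\Delta=1$ and $m=n$. The error is at most $m\varepsilon^2/4$ for $P(Rev)$ and at most $4\varepsilon+m\varepsilon^2/4$ for $P(Sal_1\mid Rev)$. Both bounds remain valid if we add arbitrarily strong exact factors between all pairs of employees. If instead there is an inexact factor for every ordered pair, then $m=n(n-1)$ and $\Delta=2(n-1)$. The term $V$ is then small for $\varepsilon\ll m^{-3/4}$, whereas Theorem 1 needs $\varepsilon\ll m^{-1}$.

The same moment bounds control events with no symmetry at all. We write $\operatorname{KL}$ for the Kullback-Leibler divergence.

**Theorem 8.** *For a complete structure, $\operatorname{KL}(P_{M'}\|P_M)\le V$. Every non-empty event $A$, with $\ell=-\ln P_{M'}(A)$, satisfies*
$$|P_M(A)-P_{M'}(A)|\le\sqrt{V/2}\qquad\text{and}\qquad-V-2\sqrt{V\ell}\le\ln\frac{P_M(A)}{P_{M'}(A)}\le2\sqrt{V\ell}.$$
*Consequently, for arbitrary events with $A\cap E\neq\emptyset$,*
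$$\left|\ln\frac{P_M(A\mid E)}{P_{M'}(A\mid E)}\right|\le V+4\sqrt{V\ln\frac1{P_{M'}(A\cap E)}} .$$

*Proof Sketch.* Since $P_{M'}$ is invariant, Lemma 5 bounds the moments of $P_M/P_{M'}$ under $P_{M'}$. The claims follow from the inequalities of Jensen and Pinsker. ∎

These bounds can be evaluated in the lifted model alone. We next show that the second-order term is optimal, even if the arithmetic mean may be replaced by arbitrary tables.

**Theorem 9.** *Let $n\ge2$ be even, let $\Delta\ge1$ be an integer, and put $V^-=n\ln\cosh(\Delta\delta/2)$. Each of the following holds for some FG $M$ with $m^*=n\Delta$ and a complete structure consisting of one class of $n$ objects of degree $\Delta$.*

1. *All factors are inexact, and ε-ACP has error exactly $V^-$ on the marginal of a Boolean randvar fixed by $\Gamma$.*
2. *For a prescribed $b<V^-$, every model $N$ on the same graph that uses one positive table per group has $D_\Gamma(P_M,P_N)>b$. The model $N$ may also change the exact factors.*
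3. *All factors are inexact, and every positive $\Gamma$-invariant distribution $Q$ has $\operatorname{KL}(Q\|P_M)\ge V^-$ and $D(P_M,Q)\ge m\delta$. Moreover, $Q$ has error at least $\Delta\delta$ on the marginal of some randvar.*

*Proof Sketch.* We perturb half of the objects in one direction and the others in the opposite direction. For the second claim, we connect all objects to many auxiliary randvars. In a lifted model, the $n$-th root of their marginal is a tensor of rank at most two, and we show that the true one is far from all such tensors. ∎

For these instances, $V=\kappa n\Delta^2\delta^2/8$. Since $\ln\cosh x\ge x^2/2-x^4/12$,
$$\frac1\kappa\Big(1-\frac{\Delta^2\delta^2}{24}\Big)\le\frac{V^-}{V}\le1 .$$
Thus $V$ is optimal, including its constant, as $n\to\infty$ and $\Delta\varepsilon\to0$. Together with Theorem 1 and its refinement $D\le 2m^*\delta$ from the trivial structure, this shows that the best worst-case value of $D_\Gamma$ on these parameters is $\Theta(m^*\delta\min\{1,\Delta\delta\})$ in every regime. The third claim shows that a term of order $\Delta\varepsilon$ is needed in Corollary 7.

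The dependence on the structure cannot be removed. For $n=2$, the first claim gives an error of at least $m\delta/2-2\ln2$ on a single marginal, and by the third claim $D$ itself is always of first order in the worst case. What can be improved for all inputs is the constant in Theorem 1.

**Theorem 10.** *Let $M''$ be obtained like $M'$, but with the geometric midrange $\sqrt{\min_{g\in G(f)}\phi_g\cdot\max_{g\in G(f)}\phi_g}$ in each row instead of the arithmetic mean. For every FG $M$,*
$$D(P_M,P_{M''})\le m\ln(1+\varepsilon).$$
*For every even $m$, no choice of one table per group guarantees a smaller value.*

*Proof.* In each row of a group, the logarithms of the potentials lie in an interval of length at most $\delta$, and we choose its midpoint. Every log-potential therefore moves by at most $\delta/2$. The logarithm of the joint potential moves by at most $m\delta/2$ in either direction, so $D\le m\delta$. For optimality, apply the third claim of Theorem 9 with $n=m$ and $\Delta=1$. In that instance, any model with one table per group is invariant. ∎

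For $m\ge3$, this bound is strictly smaller than $m\beta(1/m)$, and the quotient of the two tends to $1/2$. The midrange is meant for inputs without a useful object structure; Theorems 6 and 8 concern the arithmetic mean.

## 5 Evaluation of the Bounds

Table 1 evaluates the formulas for one class of $m$ objects with one inexact factor each and $\varepsilon=0.01$. For absolute errors, we compare with $\tanh(d/4)$ for $d=m\beta(1/m)$. This is the largest change in a probability that is compatible with a log-odds error of $d$.

| $m$ | Log-odds, Thm. 1 | Log-odds, Thm. 6 | Lower bound $V^-$ | Log-odds, one named object, Cor. 7 | Absolute, from Thm. 1 | Absolute, Thm. 8 |
|---|---|---|---|---|---|---|
| $10$ | 0.18 | 0.00019 | 0.00012 | 0.040 | 0.045 | 0.0097 |
| $100$ | 2.0 | 0.0016 | 0.0012 | 0.042 | 0.46 | 0.028 |
| $1000$ | 20 | 0.014 | 0.012 | 0.055 | 1.0 | 0.085 |
| $10000$ | 200 | 0.14 | 0.12 | 0.18 | 1.0 | 0.26 |

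*Table 1: Values of the bounds, rounded to two significant digits. These are worst-case guarantees, not measurements.*

The earlier guarantee is essentially vacuous from $m=1000$ onward. The new guarantees remain informative at $m=10000$, where the bound of Theorem 6 exceeds the lower bound by about twelve percent.

## 6 Conclusion

Averaging the factors of interchangeable objects is more accurate than a factor-by-factor analysis suggests. We prove that, for queries naming few objects, the part of the error of ε-ACP that grows with the model is of order $\Delta m\varepsilon^2$ rather than $m\varepsilon$. Its constant is asymptotically optimal among all lifted potentials. The gain depends on an object structure, which PFGs of the usual form provide but colour passing alone does not guarantee. Without one, first-order errors are unavoidable, and the geometric midrange attains their optimal bound.

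## References

- A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60, 2024. arXiv:2109.06009.
- H. H. Bui, T. N. Huynh, and S. Riedel. Automorphism groups of graphical models and lifted variational inference. *UAI*, 2013.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities. *Geometric and Functional Analysis*, 19, 2009.
- E. Carlen, E. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13, 2006.
- H. Chan and A. Darwiche. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning*, 38, 2005.
- C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
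- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- K. Kersting, B. Ahmadi, and S. Natarajan. Counting belief propagation. *UAI*, 2009.
- M. Luttermann, T. Braun, R. Möller, and M. Gehrke. Colour passing revisited: Lifted model construction with commutative factors. *AAAI*, 2024.
- M. Luttermann, J. Speller, M. Gehrke, T. Braun, R. Möller, and M. Hartwig. Approximate lifted model construction. *IJCAI*, 2025. arXiv:2504.20784.
- M. Luttermann, J. Speller, T. Braun, M. Gehrke, and R. Möller. Lifted model construction under approximate commutativity. arXiv:2608.24713, 2026.
- M. Niepert. Markov chains on orbits of permutation groups. *UAI*, 2012.
- D. Poole. First-order probabilistic inference. *IJCAI*, 2003.
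- P. Sen, A. Deshpande, and L. Getoor. Bisimulation-based approximate lifted inference. *UAI*, 2009.
- J. Speller, M. Luttermann, M. Gehrke, and T. Braun. Compression versus accuracy: A hierarchy of lifted models. *ECAI*, 2025a.
- J. Speller, M. Luttermann, M. Gehrke, and T. Braun. Towards explainability of approximate lifted model construction: A geometric perspective. *CEUR Workshop Proceedings* 4058, 2025b.
- G. Van den Broeck and M. Niepert. Lifted probabilistic inference for asymmetric graphical models. *AAAI*, 2015.

## A Missing Proofs

For a distribution $Q$ on permutations and a set $T$ of objects, let $Q_T$ be the law of the restriction $\gamma|_T$. The uniform distribution is denoted by $U$. We use the following published result.

**Theorem 11 (Bristiel and Caputo, 2024, Theorem 1.9).** *Let $|C|=n\ge2$, let $Q$ be a distribution on $\operatorname{Sym}(C)$, and let $0\le w\le n$. Then*
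$$\binom nw^{-1}\sum_{T\subseteq C,\ |T|=w}\operatorname{KL}(Q_T\|U_T)\le\Big(1-\frac{\ln (n-w)!}{\ln n!}\Big)\operatorname{KL}(Q\|U).$$

This is their statement for blocks of size $n-w\ge2$, rewritten by the chain rule. For $w\ge n-1$, it is a trivial equality. Since $n!/(n-w)!\le n^w$, the coefficient on the right is at most $w\ln n/\ln n!$. For a class $C_c$, it is therefore at most $\kappa w/n_c$.

### Proof of Lemma 4

Let $Q$ be any distribution on $\Gamma$, and write $h(T)=\operatorname{KL}(Q_T\|U_T)$. We first show that
$$\sum_{f\in\boldsymbol F_1}\frac{h(\operatorname{obj}(f))}{p_f}\le\operatorname{KL}(Q\|U). \tag{3}$$

Write $\gamma_c=\gamma|_{C_c}$. For $T\subseteq C_c$, put
$$h_c(T)=\mathbb E_Q\operatorname{KL}\big(Q_T(\,\cdot\mid\gamma_1,\dots,\gamma_{c-1})\,\big\|\,U_T\big).$$
The $\gamma_c$ are independent under $U$. For an arbitrary set $T$ of objects, the chain rule thus writes $h(T)$ as a sum over $c$. Its $c$-th term is the expected divergence from uniform of the law of $\gamma|_{T\cap C_c}$, conditioned on the restriction of $\gamma$ to $T\cap(C_1\cup\dots\cup C_{c-1})$. By convexity of the divergence, conditioning on all of $\gamma_1,\dots,\gamma_{c-1}$ can only increase this term. Hence
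$$h(T)\le\sum_ch_c(T\cap C_c),\qquad\operatorname{KL}(Q\|U)=\sum_ch_c(C_c). \tag{4}$$

Fix a class $C_c$ and an orbit $o\subseteq\boldsymbol F_1$. By (O2), for uniform $f\in o$ the set $\operatorname{obj}(f)\cap C_c$ is uniform among the subsets of $C_c$ of some fixed size $w$. Each object of $C_c$ therefore occurs in exactly $d_{o,c}=|o|\,w/n_c$ factors of $o$. Applying Theorem 11 to the conditional laws of $\gamma_c$ and averaging gives
$$\sum_{f\in o}h_c(\operatorname{obj}(f)\cap C_c)\le\kappa\,d_{o,c}\,h_c(C_c).$$
The degree of the objects in $C_c$ is $d_c=\sum_od_{o,c}$. Orbits with $w=0$ contribute nothing, and for the other orbits $p_f\ge\kappa d_c>0$. Summing over the orbits yields
$$\sum_{f\in\boldsymbol F_1}\frac{h_c(\operatorname{obj}(f)\cap C_c)}{p_f}\le h_c(C_c).$$
Summing over $c$ and using Eq. (4) proves Eq. (3).

We finish with the standard duality argument (Carlen and Cordero-Erausquin, 2009). Choose $Q$ proportional to $\exp\sum_fY_f$. Then
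$$\ln\mathbb E_\gamma\exp\sum_fY_f=\sum_f\mathbb E_QY_f-\operatorname{KL}(Q\|U).$$
Since $Y_f$ is a function of $\gamma|_{\operatorname{obj}(f)}$, the Gibbs variational inequality gives
$$p_f\,\mathbb E_QY_f\le h(\operatorname{obj}(f))+\ln\mathbb E_\gamma e^{p_fY_f}.$$
Dividing by $p_f$, summing, and using Eq. (3) proves the lemma. ∎

### Proof of Lemma 5

Fix $\boldsymbol r$. For $f\in\boldsymbol F_1$, put $X_f(\gamma)=\ln\phi_{\gamma f}(\boldsymbol r_f)$. If $\gamma$ and $\gamma'$ agree on $\operatorname{obj}(f)$, then $\gamma f=\gamma'f$ by (O2). So $X_f$ depends only on $\gamma|_{\operatorname{obj}(f)}$. By $\varepsilon$-equivalence, its values lie in an interval of length $\delta$.

Define
$$K_f(s)=\ln\mathbb E_\gamma e^{sX_f},\qquad\Lambda_f(s)=\int_0^1K_f'(\theta s)\,d\theta .$$
Then $K_f(s)=s\Lambda_f(s)$, $\Lambda_f(0)=\mathbb E_\gamma X_f$, and $\Lambda_f(1)=\ln\phi_f^\circ(\boldsymbol r_f)$. As in the lemma of Hoeffding (1963), $K_f''(s)$ is the variance of $X_f$ under a reweighted distribution and so lies in $[0,\delta^2/4]$. Thus $\Lambda_f'(s)=\int_0^1\theta K_f''(\theta s)\,d\theta$ lies in $[0,\delta^2/8]$, which gives
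$$0\le\Lambda_f(t)-\Lambda_f(s)\le(t-s)\,\delta^2/8\qquad\text{for } s\le t. \tag{5}$$

For $f\notin\boldsymbol F_1$, we have $\phi_{\gamma f}=\phi^\circ_f$ for all $\gamma$, because $f$ is exact or fixed by $\Gamma$. Lemma 2 therefore gives
$$\ln L(\gamma\boldsymbol r)=\sum_{f\in\boldsymbol F_1}\big(X_f(\gamma)-\Lambda_f(1)\big).$$
By Jensen's inequality and Eq. (5),
$$\ln\mathbb E_\gamma L(\gamma\boldsymbol r)\ge\sum_{f\in\boldsymbol F_1}\big(\Lambda_f(0)-\Lambda_f(1)\big)\ge-V_0 .$$
Next, Lemma 4 with $Y_f=\alpha(X_f-\Lambda_f(1))$ gives
$$\ln\mathbb E_\gamma L(\gamma\boldsymbol r)^\alpha\le\sum_{f\in\boldsymbol F_1}\alpha\big(\Lambda_f(\alpha p_f)-\Lambda_f(1)\big).$$
If $\alpha\ge1$, then $\alpha p_f\ge1$, and if $\alpha\le0$, then $\alpha p_f\le0$. In both cases, Eq. (5) bounds the summand by $\alpha(\alpha p_f-1)\delta^2/8$. These bounds sum to $\alpha^2V-\alpha V_0$. ∎

### Proof of Corollary 7

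Take as new classes the sets $C_c\setminus S$ with at least two elements, and intersect each $\operatorname{obj}(f)$ with their union. The new group $\Gamma_S$ is the pointwise stabiliser of $S$. Conditions (O1) and (O2) are inherited, and the degrees of the remaining objects are unchanged. The new value of $V$ is thus at most $\kappa_S\Delta m\varepsilon^2/8$.

To bound the new value of $B$, let $G$ be a group of $g$ inexact factors, of which $s$ meet $S$. Suppose that $f,f'\in G$ both avoid $S$. By completeness, $f'=\gamma f$ for some $\gamma\in\Gamma$. Within each class, $\gamma$ maps $\operatorname{obj}(f)$ bijectively to $\operatorname{obj}(f')$, and both sets are disjoint from $S$. This bijection extends to some $\gamma'\in\Gamma_S$, and (O2) gives $\gamma'f=f'$. Hence the $g-s$ factors that avoid $S$ form one orbit of $\Gamma_S$, and each of them has $1-\tau_f=s/g$.

By Eq. (1), the contribution of $G$ to $B$ is at most
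$$2\varepsilon\Big((g-s)\frac sg+s\Big)\le4\varepsilon s .$$
At most $|S|\Delta$ inexact factors meet $S$ in total, so $B\le4|S|\Delta\varepsilon$. The events $A$ and $E$ are $\Gamma_S$-invariant, and Theorem 6 applies. ∎

### Proof of Theorem 8

Here $M^\circ=M'$. Let $\mathbb E$ denote expectation under $P_{M'}$, which is invariant by Lemma 2. Then $\mathbb EL^\alpha=\mathbb E\,\mathbb E_\gamma L(\gamma\boldsymbol r)^\alpha$, so the bounds of Lemma 5 also hold for $\mathbb E$. In particular, $-V_0\le\ln\mathbb EL\le V-V_0$. For $\rho=P_M/P_{M'}=L/\mathbb EL$, we obtain
$$\ln\mathbb E\rho^\alpha\le\alpha^2V\quad(\alpha\ge1),\qquad\ln\mathbb E\rho^{-a}\le a(a+1)V\quad(a>0). \tag{6}$$

By Jensen's inequality,
$$\operatorname{KL}(P_{M'}\|P_M)=\mathbb E[-\ln\rho]\le a^{-1}\ln\mathbb E\rho^{-a}\le(a+1)V.$$
Letting $a\to0$ gives the bound on the divergence. Pinsker's inequality then gives the bound on $|P_M(A)-P_{M'}(A)|$.

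Let $y=\ln(P_M(A)/P_{M'}(A))=\ln\mathbb E[\rho\mid A]$. For $\alpha\notin(0,1)$, convexity of $x\mapsto x^\alpha$ gives
$$e^{\alpha y}\le\mathbb E[\rho^\alpha\mid A]\le e^{\ell}\,\mathbb E\rho^\alpha .$$
With Eq. (6), it follows that
$$-\ell/a-(a+1)V\le y\le\ell/\alpha+\alpha V\qquad\text{for all } a>0,\ \alpha\ge1.$$
Optimising over $a$ gives $y\ge-V-2\sqrt{V\ell}$. If $\ell\ge V$, optimising over $\alpha$ gives $y\le2\sqrt{V\ell}$. If $\ell<V$, then $P_M(A)\le1$ already implies $y\le\ell\le\sqrt{V\ell}$.

For the last claim, subtract the bounds for $E$ from those for $A\cap E$ and use $P_{M'}(E)\ge P_{M'}(A\cap E)$. ∎

### Proof of Theorem 9

All three constructions use objects $1,\dots,n$ and randvars $R_1,\dots,R_n$ with range $\{0,1\}$. The group $\Gamma$ permutes the index $i$ of the objects. Let $\sigma_i=1$ for $i\le n/2$ and $\sigma_i=-1$ otherwise.

Object $i$ has inexact factors $f_{i1},\dots,f_{i\Delta}$ with $\operatorname{obj}(f_{ij})=\{i\}$. Every potential of $f_{ij}$ will be $c_je^{\pm\delta/2}$, where $c_j=e^{3j\delta}$. Two such factors are then $\varepsilon$-equivalent exactly if they have the same index $j$. Colour passing does not separate factors that differ only in $i$, because $\Gamma$ preserves the initially coloured graph. The inexact groups of ε-ACP are therefore the sets $\{f_{1j},\dots,f_{nj}\}$, and the structure is complete with degree $\Delta$. The constants $c_j$ cancel under normalisation. We abbreviate $c=\cosh(\Delta\delta/2)$, so that $V^-=n\ln c$.

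**Claim 1.** Add a randvar $H$ with range $\{0,1\}$, and give $f_{ij}$ the arguments $(R_i,H)$ and the table
$$\phi_{ij}(a,h)=c_j\exp\big(\sigma_i(-1)^{ah}\,\delta/2\big).$$
Each group mean is a constant table, so $P_{M'}(H=1)=1/2$. In $M$, up to a common constant, the total potential of $H=0$ is $\prod_i2e^{\sigma_i\Delta\delta/2}=2^n$, and that of $H=1$ is $(2c)^n$. The error is $n\ln c$.

**Claim 3.** Give $f_{ij}$ the single argument $R_i$ and the table
$$\phi_{ij}(a)=c_j\exp\big(\sigma_i(-1)^a\,\delta/2\big). \tag{7}$$
Then $P_M(\boldsymbol r)=e^{g(\boldsymbol r)}/(2c)^n$, where $g(\boldsymbol r)=\frac{\Delta\delta}2\sum_i\sigma_i(-1)^{r_i}$.

Under an invariant $Q$, all $R_i$ have the same marginal, so $\mathbb E_Qg=0$. The entropy of $Q$ is at most $n\ln2$. Hence
$$\operatorname{KL}(Q\|P_M)\ge-n\ln2+n\ln(2c)=V^-.$$
The assignment with $(-1)^{r_i}=\sigma_i$ for all $i$ lies in the same orbit as its complement. The two have equal probability under $Q$, and their probabilities under $P_M$ have quotient $e^{n\Delta\delta}$. So $D(P_M,Q)\ge m\delta$. Finally, the log-odds of $R_i=0$ are $\sigma_i\Delta\delta$ under $P_M$ and do not depend on $i$ under $Q$. The error is therefore at least $\Delta\delta$ for $R_1$ or for $R_n$.

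**Claim 2.** We may assume $b\ge0$. Put $\eta=b/n<\ln c$, and choose an integer $q\ge2$ with $\eta<(1-1/q)\ln c$.

To the FG of Eq. (7), add randvars $H_1,\dots,H_q$ with range $\{0,1,*\}$, all fixed by $\Gamma$. For every $i$ and $l$, add an exact factor on $(R_i,H_l)$, with object set $\{i\}$, whose potential is $1$ if $H_l\in\{R_i,*\}$ and $\lambda\in(0,1)$ otherwise. We show that the claim holds for some small $\lambda$.

For $\boldsymbol h\in\{0,1,*\}^q$, let $x=\lambda^{|\{l:h_l=1\}|}$ and $y=\lambda^{|\{l:h_l=0\}|}$. Summing out $R_i$ contributes $e^{\sigma_i\Delta\delta/2}x+e^{-\sigma_i\Delta\delta/2}y$. Pairing objects of opposite sign gives
$$P_M(\boldsymbol h)\propto w_\lambda(\boldsymbol h)^n,\qquad w_\lambda=\sqrt{x^2+y^2+2xy\cosh(\Delta\delta)} .$$
Call $\boldsymbol h$ *mixed* if it contains both a $0$ and a $1$, and write $\boldsymbol *$, $\boldsymbol 0$ and $\boldsymbol 1$ for the constant vectors. As $\lambda\to0$, the function $w_\lambda$ converges to a function $w_0$. This limit equals $2c$ at $\boldsymbol *$, equals $0$ at mixed points, and equals $1$ at all other points.

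In a competing model $N$, the tables do not depend on $i$. Summing out the $R_i$ thus gives
$$P_N(\boldsymbol h)\propto\big(u(\boldsymbol h)+v(\boldsymbol h)\big)^n,$$
where $u$ and $v$ are the contributions of the values $0$ and $1$. Both are rank-one tensors, that is, products of functions of the single coordinates $h_l$.

Suppose that for every $\lambda$ some $N$ has $D_\Gamma(P_M,P_N)\le n\eta$. The events $\{\boldsymbol H=\boldsymbol h\}$ are invariant, so after rescaling $u$ and $v$ we have $w_\lambda\le u+v\le e^\eta w_\lambda$. These tensors are non-negative and uniformly bounded, and the set of tensors of rank at most one is closed. Passing to a subsequence as $\lambda\to0$, we obtain non-negative tensors $u,v$ of rank at most one with
$$w_0\le u+v\le e^\eta w_0. \tag{8}$$

The supports of $u$ and $v$ are Cartesian products of subsets of $\{0,1,*\}$, and by Eq. (8) they contain no mixed point. Since $q\ge2$, such a product that contains $\boldsymbol 0$ lies in $\{0,*\}^q$, and one that contains $\boldsymbol 1$ lies in $\{1,*\}^q$. Both $\boldsymbol 0$ and $\boldsymbol 1$ lie in the support of $u+v$. After possibly exchanging $u$ and $v$, the support of $u$ therefore lies in $\{0,*\}^q$ and that of $v$ in $\{1,*\}^q$. By Eq. (8), we then have $1\le u\le e^\eta$ on $\{0,*\}^q\setminus\{\boldsymbol *\}$.

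Let $\boldsymbol e_l$ be the vector with $0$ in position $l$ and $*$ elsewhere. As $u$ has rank one,
$$u(\boldsymbol *)^{q-1}\,u(\boldsymbol 0)=\prod_{l=1}^qu(\boldsymbol e_l)\le e^{q\eta}.$$
Since $u(\boldsymbol 0)\ge1$, this gives $u(\boldsymbol *)\le e^{q\eta/(q-1)}$. The same argument applies to $v$. Equation (8) at $\boldsymbol *$ now yields $2c\le2e^{q\eta/(q-1)}$, which contradicts the choice of $q$. Hence, for some $\lambda>0$, every competing model has $D_\Gamma(P_M,P_N)>b$. ∎
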